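# Three Gaussian Components Can Force Arbitrarily Many NPMLE Atoms under Small Variance Inflation

Claude

*Autonomous unpublished manuscript*

## Abstract

Does fitting slightly wider components keep the nonparametric maximum likelihood estimator (NPMLE) of a finite Gaussian mixture sparse? For one true component in fixed dimension, a suitable vanishing inflation of the variance is known to leave one fitted atom. We show that for three true components no bound depending only on the true order is possible.

For every large $M$ we construct a mixture of three standard Gaussians with the following property in each fixed dimension $d\ge2$. With probability tending to one, every NPMLE with kernel covariance $(1-\varepsilon)^{-1}I_d$ has more than $M$ atoms, simultaneously for all $0\le\varepsilon\le M^{-C}$. The constant $C$ is absolute, and $M$ may grow like a small power of $\log n$. For positive $\varepsilon$ in this range, the Kullback–Leibler projection of the population also has more than $M$ support points. With collinear means this projection never has more atoms than the truth, so at the population level three components and two dimensions are minimal.

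## 1 Introduction

The Gaussian mixture NPMLE selects its own number of components, and one would like that number to reflect the population. For a single Gaussian population, [Rad26] shows that this can be arranged by widening the fitted components slightly. The transition to a one-atom fit occurs at an inflation of order $1/\log n$ in dimension two, and at about $(d/2-1)\log\log n/\log n$ in fixed dimension $d\ge3$. The spurious atoms there come from a few extreme observations. One might therefore expect the same inflation to remove the spurious atoms of any finite mixture. We show that with three components the inflation itself can create arbitrarily many.

Write $\phi_\gamma$ for the $\mathcal N(0,\gamma I)$ density in the relevant dimension, and put $\phi=\phi_1$. Let $X_1,\dots,X_n\in\mathbb R^d$ be independent with density $q=G_0*\phi$. For $0\le\varepsilon<1$, fit the mixtures
$$r_G=G*\phi_\gamma,\qquad \gamma=(1-\varepsilon)^{-1}.$$
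Multiplying the data by $\sqrt{1-\varepsilon}$ gives the normalization of [Rad26]. An NPMLE is a probability measure $G$ maximizing $\sum_i\log r_G(X_i)$, and $\widehat K_n(\varepsilon)$ denotes the least support size of an NPMLE. The population version of the problem is to minimize $\mathcal D(G)=\mathrm{KL}(q\,\|\,r_G)$.

### 1.1 Main results

We regard $\mathbb R^2$ as a coordinate plane of $\mathbb R^d$.

**Theorem 1.1.** *There are absolute constants $C_0,M_0$, and three-atom probability measures $G^{(M)}$ on $\mathbb R^2$ indexed by the integers $M\ge M_0$, such that the following holds. Fix $d\ge2$, let $M_0\le M_n\le(\log n)^{1/C_0}$, and take $G_0=G^{(M_n)}$. Then*
$$\mathbb P\big\{\widehat K_n(\varepsilon)>M_n\ \text{ for all }\ 0\le\varepsilon\le M_n^{-C_0}\big\}\longrightarrow1 .$$

With $M_n=M$ constant, the population is fixed. Every choice $\widehat\varepsilon_n\to0$ in probability, including a data-dependent one, then gives more than $M$ atoms with probability tending to one.

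Letting $M_n$ grow gives a direct comparison with [Rad26]. The inflation $\varepsilon_n=(\log n)^{-1/2}$ is far above both one-atom thresholds. Yet for a three-component population depending on $n$, this inflation and all smaller ones leave at least $(\log n)^{1/(2C_0)}$ atoms.

The extra atoms are already present in the population problem.

**Theorem 1.2.** *Let $d\ge2$, $G_0=G^{(M)}$ and $0<\varepsilon\le M^{-C_0}$. Every probability measure $G$ with at most $M$ atoms satisfies*
$$\mathcal D(G)\ge\min\mathcal D+\varepsilon^2\exp(-M^{C_0}).$$

Thus the worst-case support size of the population fit, over three-component mixtures, grows at least like a power of $1/\varepsilon$, although it equals three at $\varepsilon=0$. By Proposition 2.1, the population fit has no excess atoms when $d=1$ or when there are at most two components.

The examples are unbalanced: two means are close together, and the third component has exponentially small weight. The exponent $1/C_0$ is small and has not been optimized. We prove no matching upper bound, and we make no claim about inflations larger than $M^{-C_0}$.

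### 1.2 Ideas of the proof

A fit is optimal when the directional derivative $F$ of $\mathcal D$ is nonnegative and vanishes on the fitted support. For one component, inflation makes $F$ a positive definite quadratic to first order. A close pair of components can absorb the inflation along its own axis by moving closer together. The quadratic then degenerates to the squared distance from that axis.

We place a light third component far away and off the axis. In suitable coordinates $(s,Y)$ near its mean, $F$ is approximately proportional to
$$(1-Y)^2+e^s\{s-1+L(Y)\}.$$
The first term comes from the pair. The function $L(Y)=\int(e^{vY}-1)\,\mu(dv)$ records additional fitted mass $\mu$ near the light mean. After division by $e^s$, the minimum over $s$ is $L(Y)+2\log(1-Y)$. It vanishes identically when
$$\mu(dv)=2e^{-v}\,dv/v,\qquad v>0,$$
which is the Lévy measure of a gamma process. So the optimal fit imitates a continuous measure carried by a curve, which we call the ridge.

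An $M$-atom measure can match about $2M$ moments of $\mu$, so a proof needs far more accuracy than this approximation provides. In Section 3 a fixed-point argument produces a positive measure whose field vanishes to high order along the ridge, up to a negligible truncation error. Section 4 turns this field into a dual lower bound for every $M$-atom fit. Section 5 transfers the bound to the sample, and treats inflations below $n^{-1/2+o(1)}$ by a separate argument.

### 1.3 Related literature

The likelihood geometry is due to Lindsay [Lin83]. Polyanskiy and Wu [PW20] proved an $O(\log n)$ support bound for subgaussian data on the line. Han, Shen and Wu [HSW26] treat every fixed dimension, with the correct variance and means constrained to a cube. They obtain the optimal worst-case order $(\log n/\log\log n)^d$, and tightness for each fixed finite mixture. Their lower bound uses a mixing distribution with a density.

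The closest examples are those of Polyanskiy and Sellke [PS25, Section 4]. They obtain unbounded support for bounded data in $d\ge2$ by approximating the uniform law on a sphere. There a continuum is present in the population, whereas our population has three components. For the unconstrained NPMLE at $\varepsilon=0$, divergence under finite mixtures is announced in [Rad26] and attributed to [Ano26a]. Proposition 5.2 proves the version of that sampling effect which we need.

Serov, Balanov and Bendory [SBB26] show that overstating the variance merges the means of a fit with a prescribed number of components. In our example it splits a component of the unrestricted fit. Cai, Campbell and Broderick [CCB20] show that the posterior number of components diverges under misspecification, which is a different quantity from the support size of the best fit. Minimizing $\mathcal D$ is also the Lagrangian form of the quadratic rate–distortion problem [Ros94]. In that language, Theorem 1.2 says that the optimal reproduction alphabet can jump from three letters to more than $M$ as $\gamma$ rises above one.

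Three isotropic planar Gaussians can have four modes, by an example of Duistermaat [CW03]. The number of nondegenerate modes is nevertheless bounded in terms of the order and dimension [AEH17]. Theorem 1.2 rules out an analogous bound for fitted atoms.

We use three classical devices: sign-change counting [Kar68], test polynomials vanishing on a finite support [Lin89], and Laguerre inversion of the Laplace transform [Wee66].

## 2 Likelihood Geometry and a Comparison Inequality

This section treats collinear populations, computes the fit to a close pair, and shows how to bound $\mathcal D$ from below using an approximately optimal fit.

### 2.1 Notation and collinear means

Put $t=\gamma-1$, and let $B_\rho$ be the closed ball of radius $\rho$ about the origin. We allow $G_0$ and $G$ to be finite measures, and set
$$\mathcal D(G)=\int\{q\log(q/r_G)-q+r_G\},\qquad f=1-q/r_G,\qquad F=\phi_\gamma*f .$$
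We call $f$ the residual and $F$ the field of $G$. Among multiples of $G$, the one with the mass of $G_0$ minimizes $\mathcal D$.

For finitely supported $G_0$, a minimizer exists by vague compactness and Fatou's lemma. It is unique by strict convexity in $r_G$ and injectivity of Gaussian convolution. The derivative of $\mathcal D$ in the direction $\delta_\theta$ is $F(\theta)$, so the field of the minimizer is nonnegative and vanishes on its support.

For a polynomial $P$ and a standard Gaussian vector $Z$,
$$P=\phi_\gamma*u\quad\text{with}\quad u(x)=\mathbb E\,P(x+i\sqrt\gamma Z).\tag{2.1}$$

**Proposition 2.1.** *Let $t>0$ and let $G_0$ have $k$ atoms. Projecting $G$ orthogonally onto an affine subspace containing these atoms does not increase $\mathcal D$. If the atoms are collinear, the minimizer has at most $k$ atoms, all on that line.*

*Proof.* Use coordinates $(x,y)$ in which the subspace is $y=0$. Then
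$$\frac{r_G(x,y)}{\phi_\gamma(y)}=\int\phi_\gamma(x-u)\,e^{(v\cdot y-|v|^2/2)/\gamma}\,G(du,dv).$$
Under $q$, the coordinate $y$ is an independent standard Gaussian, so the exponential has mean $e^{-t|v|^2/(2\gamma^2)}\le1$. Jensen's inequality in $y$ proves the first claim.

For the second we may take $d=1$. The signed measure $G_0-G*\phi_t$ is nonzero, and is negative away from $k$ points. Gaussian convolution diminishes sign changes [Kar68, Chapter 5], so $q-r_G$, and hence $f$, has at most $2k$ of them. At each support point $u$ we have $F(u)=F'(u)=0$, so $f$ is orthogonal to $\phi_\gamma(x-u)$ and $x\phi_\gamma(x-u)$. With $k+1$ support points these functions form a Chebyshev system of dimension $2k+2$. This forces at least $2k+2$ sign changes, a contradiction. □

The next lemma shows that a close pair absorbs the inflation along its axis.

**Lemma 2.2.** *Let $\nu\in\mathbb R^2$ be a unit vector, let $h$ be small, and let $0<t\le h^2/2$. For $q_0=\frac12(\delta_{h\nu}+\delta_{-h\nu})*\phi$, the minimizer is $\frac12(\delta_{h_t\nu}+\delta_{-h_t\nu})$ with $|h_t-h|\le2t/h$. Its density $r_0$ and residual $f_0$ satisfy*
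$$\log\frac{r_0(x)}{q_0(x)}=\frac t2\{x_1^2+x_2^2-(\nu\cdot x)^2\}+O(t)\qquad(x\in\mathbb C^2,\ |x|\le h^{-1/2}),$$
*and $-Ct/h^2\le f_0(x)\le t(1+|x|^2)$ on $\mathbb R^2$.*

*Proof.* By Proposition 2.1 and uniqueness, the minimizer is a symmetric pair, say with $h_t=\gamma\xi$, $\xi\ge0$. The number $\xi$ minimizes $\gamma\xi^2/2-\mathbb E\log\cosh(\xi W)$, where $W\sim\mathcal N(h,1)$. The derivative is $\xi\{\gamma-\Xi(\xi^2)\}$, with $\Xi(y)=\mathbb E[W\tanh(\sqrt y\,W)]/\sqrt y$.

The function $\Xi$ is decreasing, $\Xi(0)=1+h^2$, and $\Xi(h^2)=1$. On $[0,h^2]$ we have $\Xi'=-\mathbb EW^4/3+O(h^2)=-1+O(h^2)$. Hence $h^2-\xi^2=t\{1+O(h^2)\}$, which gives the bound on $h_t$.

The expansion follows from the identity
$$\log\frac{r_0}{q_0}=\frac{t(x_1^2+x_2^2)}{2\gamma}-\log\gamma+\frac{h^2-\gamma\xi^2}2+\log\frac{\cosh(\xi\,\nu\cdot x)}{\cosh(h\,\nu\cdot x)} .$$
So does the upper bound, because $f_0\le\log(r_0/q_0)$. The lower bound follows from
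$$\sup_{x\in\mathbb R^2}\frac{\phi(x-\theta)}{\phi_\gamma(x-\theta')}=\gamma\, e^{|\theta-\theta'|^2/(2t)}.\tag{2.2}$$
□

### 2.2 Correcting a field

Small smooth errors will be dominated by polynomials that are exact at three prescribed points.

**Lemma 2.3.** *Let $R\ge2$, and let $\theta^{(1)},\theta^{(2)},\theta^{(3)}\in B_{2R}\subset\mathbb R^d$ have mutual distances at least $R^{-10}$. If $\|E\|_{C^2}<\infty$, there is a polynomial $P\ge E$ of degree at most six that equals $E$ at the three points. Its coefficients are bounded by $R^{C}\|E\|_{C^2}$, where $C$ depends only on $d$.*

*Proof.* Assume $\|E\|_{C^2}=1$, and put $Q(\theta)=\prod_j|\theta-\theta^{(j)}|^2$. Choose affine functions $A_j$ so that $I=\sum_jA_jQ/|\theta-\theta^{(j)}|^2$ matches the values and gradients of $E$ at the three points. The coefficients of $I$ are at most $R^C$. If $y$ is the distance from $\theta$ to the nearest point, then
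$$|E-I|\le R^Cy^2(1+y)^3,\qquad Q\ge y^2\max(y,R^{-10}/2)^4 .$$
Take $P=I+R^{C'}Q$ with $C'$ large. □

The following inequality prices a correction $T$ of the field.

**Lemma 2.4.** *Let $d=2$, let $R$ be large and $t>0$ small, and put $\rho^2=100\{R^2+\log(1/t)\}$. Let $G_0$ and $G^*$ have mass at most two and support in $B_{2R}$. Suppose the residual $f$ of $G^*$ satisfies $f\ge-1/8$ everywhere and $f\le1/8$ on $B_{3\rho}$, and let $F$ be its field. Let $T=\phi_\gamma*u$, where*
$$|u(x)|\le1+e^{|x|^2/2000-R^2}.\tag{2.3}$$
*If $G$ has mass at most two and $F+tT\ge0$ on its support, then*
$$\mathcal D(G)\ge\mathcal D(G^*)-\int(F+tT)\,dG^*-2t^2\int u^2q-t^2e^{-2R^2}.$$

*Proof.* On $B_{3\rho}$ we have $t|u|\le t+t^{0.55}\le1/8$. Put $\psi=1-f-tu$ on $B_\rho$ and $\psi=(1-f)/2$ elsewhere. The inequality $\log y\le y-1$ at $y=\psi r_G/q$ gives
$$\mathcal D(G)\ge\int q\log\psi+\int\phi_\gamma*(1-\psi)\,dG .$$

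We have $1-\psi\ge7/16$ outside $B_\rho$ and $1-\psi\ge-1/4$ inside. If $|\theta|\ge2\rho$, then $B_\rho$ has $\mathcal N(\theta,\gamma I)$-probability at most $1/2$, so $\phi_\gamma*(1-\psi)(\theta)\ge0$. Also $1-\psi\ge f+tu$ on $B_{3\rho}$. For $|\theta|\le2\rho$, a Gaussian tail bound and (2.3) therefore give
$$\phi_\gamma*(1-\psi)\ge F+tT-Ce^{-\rho^2/5}.$$
Thus the second integral is at least $-Ce^{-\rho^2/5}$.

On $B_\rho$, apply $\log(1-y)\ge-y-y^2$ with $y=tu/(1-f)$, and note that $q/(1-f)=r_{G^*}$. Another tail bound gives
$$\int q\log\psi\ge\int q\log\frac q{r_{G^*}}-t\int T\,dG^*-2t^2\int u^2q-Ce^{-\rho^2/5}.$$
The first term on the right equals $\mathcal D(G^*)-\int F\,dG^*$. Finally, $e^{-\rho^2/5}=t^{20}e^{-20R^2}$. □

## 3 The Three-Component Mixture and Its Ridge

This section defines the population and constructs a nearly optimal fit with a continuous part. In Sections 3 and 4 we work in $d=2$. We fix a large absolute integer $A$ and then take the integer $N$ sufficiently large. The constants $C,c$, and those implicit in $O(\cdot)$, do not depend on $A$, $N$, $t$, or the parameters of the fit.

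### 3.1 Parameters and coordinates

Let $\overline\Phi$ be the standard normal upper tail, and put
$$R=N^A,\qquad \Lambda=N^2R,\qquad h=R^{-10},\qquad z_0=\sqrt{A\log N},$$
$$R_+=R+z_0,\qquad p=\overline\Phi(z_0)=R^{-1/2+o(1)},\qquad \alpha=e^{-R^2/2-Rz_0}.$$
Let $\ell(x)=x_1/R-x_2/\Lambda$, and let $\nu$ be a unit vector with $\ell(\nu)=0$. The population is
$$G_0=\tfrac12\delta_{h\nu}+\tfrac12\delta_{-h\nu}+\alpha\,\delta_{\theta^\circ},\qquad\theta^\circ=(R,0).\tag{3.1}$$
We normalize its mass at the end of Section 4. Write $q=q_0+\alpha q_1$, where $q_1=\phi(\cdot-\theta^\circ)$. Then $\alpha q_1/\phi=e^{R(x_1-R_+)}$, so the light component dominates beyond the line $x_1=R_+$. Throughout,
$$0<t\le R^{-100},\qquad \tau=\frac t{2|\nabla\ell|^2}\sim\frac{tR^2}2,\qquad\beta=\frac\tau p=tR^{5/2+o(1)}.$$

Near $\theta^\circ$ we use the coordinates
$$s=\log\frac{\overline\Phi(z)}p\quad\text{with}\quad z=R_+-\theta_1,\qquad\qquad Y=\frac{\theta_2}\Lambda,$$
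and write $\theta_1=X(s)$. Let $\lambda(z)=\phi(z)/\overline\Phi(z)-z$ be the Gaussian mean excess, and set
$$m(s)=\omega\{\lambda(z)-\lambda(z_0)\},\qquad\chi(x_1)=\omega\{x_1-R_+-\lambda(z_0)\},$$
where $\omega$ is chosen so that $m'(0)=1$. Then
$$\int_{R_+}^\infty\phi(x_1-\theta_1)\,dx_1=pe^s,\qquad\int_{R_+}^\infty\chi(x_1)\phi(x_1-\theta_1)\,dx_1=pe^sm(s).\tag{3.2}$$

**Lemma 3.1.** *We have $\omega\sim z_0^3$. On its real domain, $m$ is increasing and $m\ge-Cz_0^2$. The functions $X$ and $m$ extend analytically to $|s|\le30\log N$, where*
$$|X'|\le3/z_0,\qquad|m''|\le C/z_0^2,\qquad|m'-1|\le C/A .$$

*Proof.* The Mills expansion $\overline\Phi(z)=z^{-1}\phi(z)\{1-z^{-2}+O(|z|^{-4})\}$ holds uniformly for $|\arg z|\le\pi/4$ [DLMF, §7.12]. On the disc $|z-z_0|\le z_0/2$ it gives $\lambda\sim1/z$, and Cauchy's estimate gives $\lambda'\sim-z^{-2}$.

On this disc, $ds/dz=-(z+\lambda)$ has real part at most $-z_0/3$. So $s$ is injective there, and its inverse is analytic on $|s|<z_0^2/6$ with derivative at most $3/z_0$. Moreover $d\lambda/ds\sim z^{-3}$. Hence $\omega\sim z_0^3$ and $|m'|\le9$. Cauchy's estimate bounds $m''$ on $|s|\le z_0^2/12$, and integration bounds $m'-1$.

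The real assertions hold because $\lambda$ is positive and decreasing. □

### 3.2 The limiting profile

Put $\zeta=Y/(Y-2)$, and let $\mathbb D_j=\{Y\in\mathbb C:|\zeta|\le1-j/N\}$ for $j=1,2$. Since $1-Y=(1+\zeta)/(1-\zeta)$,
$$\operatorname{Re}(1-Y)\ge1/(2N),\qquad|1-Y|\le2N\qquad(Y\in\mathbb D_1).$$

For $|w|\le11\log N$, Lemma 3.1 and the contraction principle give a unique solution $\Sigma(w)$ of $\Sigma=2w-\log m'(\Sigma)$ with $|\Sigma-2w|\le1$. It is analytic, real for real $w$, and satisfies $|\Sigma'|\le3$. Define
$$S_0(Y)=\Sigma(\log(1-Y)),\qquad U(Y)=(1-Y)^2e^{-S_0}+m(S_0).$$
Thus $S_0$ is a critical point of $s\mapsto(1-Y)^2e^{-s}+m(s)$, and
$$(1-Y)^2e^{-S_0}=m'(S_0),\qquad-U'(Y)=\frac{2m'(S_0)}{1-Y}.\tag{3.3}$$

The next lemma shows that $-U'$ is nearly the Laplace transform of a density comparable to $2e^{-v}$.

**Lemma 3.2.** *There is a continuous function $g_0$ on $[0,\infty)$ with $\frac32e^{-v}\le g_0(v)\le\frac52e^{-v}$ such that*
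$$\int_0^\infty e^{vY}g_0(v)\,dv=-U'(Y)+O(N^{-8})\qquad(Y\in\mathbb D_1).$$

*Proof.* The function $j(y)=m'(\Sigma(\log y))-1$ is analytic on the annulus $N^{-10}\le|y|\le N^{10}$ slit along the negative axis. It satisfies $j(\bar y)=\overline{j(y)}$ and $|j|\le C/A$. By the bound on $m''$, its jump across the slit is $O(z_0^{-2})$.

Apply Cauchy's formula to $j(y)/y$ at $y=1-Y$. The outer circle contributes $O(N^{-10})$. The inner circle contributes $c_0/y+O(N^{-10}|y|^{-2})$, where $c_0$ is the mean of $j$ on that circle; it is real and $|c_0|\le C/A$. The slit contributes $\int(y+\xi)^{-1}\mu_1(d\xi)$ for a real signed measure $\mu_1$ of total variation at most
$$Cz_0^{-2}\int_{N^{-10}}^{N^{10}}\frac{d\xi}\xi\le \frac CA .$$
Hence $-U'(Y)=2\int(1-Y+\xi)^{-1}\mu(d\xi)+O(N^{-8})$, where $\mu=(1+c_0)\delta_0+\mu_1$. For large $A$ we have $\|\mu-\delta_0\|\le1/4$. Take $g_0(v)=2e^{-v}\int e^{-\xi v}\mu(d\xi)$. □

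### 3.3 Candidate fits

Put $v_0=N^{-8}$ and $V=4N$. Let $\mathcal K$ be the compact convex set of $(a,b,\kappa,\sigma)\in\mathbb R^2\times\mathbb R^N\times C[0,V]$ with
$$|a+1|,\ |b-1|\le N^{-10},\qquad\sum_{j=0}^{N-1}|\kappa_j|\le\tfrac12,\qquad\sigma(0)=0,\qquad\operatorname{Lip}(\sigma)\le\Lambda^{-2}.$$
With $\mathsf L_j$ the Laguerre polynomials, define
$$g(v)=g_0(v)+e^{-2v}\sum_{j<N}\kappa_j\mathsf L_j(2v),\qquad L(Y)=\int_{v_0}^V(e^{vY}-1)\frac{g(v)}v\,dv .$$
The bound $|\mathsf L_j(2v)|\le e^v$ for $v\ge0$ [Sze75, (7.21.3)] gives $e^{-v}\le g\le3e^{-v}$. In particular, $|L|\le C\log N$ and $|L'|\le CN$ for $\operatorname{Re}Y\le1$. Also
$$\int_0^\infty e^{vY}e^{-2v}\mathsf L_j(2v)\,dv=\frac{\zeta^j}{2-Y}.\tag{3.4}$$

We fit the pair by $r_0$ from Lemma 2.2, and the light component by
$$r_1(x)=\phi_\gamma(x-\theta^\circ)\,e^{\beta\{a+b\chi(x_1)\}}\Big[1+\beta\int_{v_0}^V\big\{e^{\sigma(v)(x_1-R)+vx_2/\Lambda}-1\big\}\frac{g(v)}v\,dv\Big].$$
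Completing squares shows that $r_1=G_1*\phi_\gamma$ for a positive measure $G_1$. This measure has an atom of mass $1+O(tR^3)$ at
$$\theta^*=\theta^\circ+(\gamma\beta b\omega,0),\qquad|\theta^*-\theta^\circ|\le tR^3 .$$
The rest of $G_1$ lies on the arc
$$\theta(v)=\theta^*+\gamma\,(\sigma(v),v/\Lambda),\qquad v_0\le v\le V,\tag{3.5}$$
with density $\{1+o(1)\}\beta g(v)/v$ in $v$ and total mass at most $tR^3$.

Let $G^*$ be the mixing measure of $r_0+\alpha r_1$, with residual $f$ and field $F$. Then
$$f=(1-\Pi)f_0+\Pi f_1,\qquad f_1=1-\frac{q_1}{r_1},\qquad\Pi=\frac{\alpha r_1}{r_0+\alpha r_1}.$$
On $\mathbb R^2$,
$$-tR^{21}\le f_0,\ f_1,\ f\le tR^{21}e^{|x|/R}.\tag{3.6}$$
For $f_0$ this is Lemma 2.2. For $f_1$, the lower bound follows from (2.2) applied to the atom $\theta^*$. The upper bound follows from $f_1\le\log(r_1/q_1)$ and $|(\sigma(v),v/\Lambda)|\le1/R$.

We need sharper expansions on
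$$\mathcal R=\{x\in\mathbb R\times\mathbb C:\ |x_1|,|x_2|\le R^2,\ \operatorname{Re}x_2\le\Lambda\}.$$
There the integral in $r_1$ equals $L(x_2/\Lambda)+O(V|x_1-R|/\Lambda^2)$. Both $\log(r_j/q_j)$ are $O(tR^6)$, so $f_j=\log(r_j/q_j)+O(t)$. Also $\alpha r_1/r_0=\{1+o(1)\}e^{R(x_1-R_+)}$ has positive real part. Consequently $f$ is analytic in $x_2$ on $\mathcal R$, and
$$\begin{aligned}
f_0&=\tau\ell(x)^2+O(t),\\
f_1&=\beta\Big\{a+b\chi(x_1)+L(x_2/\Lambda)+O\Big(\frac{|x_1-R|}{R^2}\Big)\Big\}+\frac t2\{(x_1-R)^2+x_2^2\}+O(t),\\
\Pi&=\mathbf 1_{\{x_1>R_+\}}+O(e^{-R|x_1-R_+|}).
\end{aligned}\tag{3.7}$$

Let $\eta$ be a smooth cutoff equal to one on $[-3R,3R]$ and supported in $[-4R,4R]$, with $\|\eta\|_{C^2}\le C$. Define the truncated field and its normalization by
$$\widetilde F(\theta)=\iint\eta(x_1-R)\,\eta(w)\,\phi_\gamma(x_1-\theta_1,w)\,f(x_1,\theta_2+w)\,dx_1\,dw,$$
$$H(s,Y)=\frac{\widetilde F(X(s),\Lambda Y)}{\tau e^s}.$$

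**Lemma 3.3.** *For $|s|\le3\log N$ and $Y\in\mathbb D_1$, the function $H$ is analytic, is real at real arguments, and depends continuously on the parameters in $\mathcal K$. Moreover,*
$$H(s,Y)=(1-Y)^2e^{-s}+a+b\,m(s)+L(Y)+O(N^{-20}).$$

*Proof.* Since $|w|/\Lambda\le4/N^2<1/(2N)$, the integration points lie in $\mathcal R$. This gives the qualitative assertions.

At these points, $|f_0|$ and the quadratic term of $f_1$ in (3.7) are at most $C\tau N^6$. With $y=1+|x_1-R|+|w|$, we also have $\ell(x)=1-Y+O(y/R)$ and $L(x_2/\Lambda)=L(Y)+O(y/R)$. Substituting in $f=f_0+\Pi(f_1-f_0)$ gives
$$f=\tau(1-Y)^2+\beta\,\mathbf 1_{\{x_1>R_+\}}\{a+b\chi(x_1)+L(Y)\}+\mathcal E,$$
$$|\mathcal E|\le N^C\big\{\tau\mathbf 1_{\{x_1>R_+\}}+\beta y\,(R^{-1}+e^{-R|x_1-R_+|})\big\}.$$

Lemma 3.1 gives $|\theta_1-R|\le9\log N/z_0$. So the kernel has modulus at most $N\phi_\gamma(x_1-\operatorname{Re}\theta_1,w)$, and this modulus has integral at most $N^Cp$ over $\{x_1>R_+\}$. The contribution of $\mathcal E$ is therefore at most
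$$N^C(\tau p+\beta/R)\le\tau N^{C'-A/2}.$$

In the main terms, removing the cutoffs and replacing $\gamma$ by one costs at most $\beta N^C(e^{-R^2}+t)$. Now apply (3.2), divide by $\tau e^s$, and take $A$ large. □

### 3.4 Flattening the ridge

Lemma 3.3 has only polynomial accuracy in $N$. The fixed point below is taken for the exact function $H$, and so yields exponential accuracy.

**Proposition 3.4.** *For each $0<t\le R^{-100}$ there are parameters in $\mathcal K$ such that:*

1. *$\widetilde F(\theta^*)=0$;*
2. *$|\widetilde F|\le tR^{-N}$ on the arc (3.5);*
3. *$\widetilde F(\theta)\ge-tN^{-2N/3}\theta_2^2$ for real $\theta$ with $|s|\le\log N$ and $|Y|\le1/N$.*

*Proof.* We first locate the ridge for arbitrary parameters. Let $Y\in\mathbb D_1$, so that $|S_0|\le2\log N+C$. For $|y|\le1$, Lemma 3.3, Cauchy's estimate and (3.3) give
$$H_s(S_0+y,Y)=m'(S_0)(1-e^{-y})+O(|y|/z_0^2)+O(N^{-10}).$$
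By Rouché's theorem, $H_s(\cdot,Y)$ has exactly one zero $S(Y)$ within distance one of $S_0(Y)$, and $S=S_0+O(N^{-10})$. This zero is analytic in $Y$, real for real $Y$, and continuous in the parameters.

Put $\Psi(Y)=H(S(Y),Y)$. Then $\Psi=a+L+U+O(N^{-9})$ on $\mathbb D_1$. Differentiate this relation, using Cauchy's estimate in $\zeta$ and $|d\zeta/dY|\le2$. Lemma 3.2 and (3.4) then give
$$(2-Y)\Psi'(Y)=\sum_{j<N}\kappa_j\zeta^j-(2-Y)\int_V^\infty e^{vY}g(v)\,dv+O(N^{-7})\qquad(Y\in\mathbb D_2).\tag{3.8}$$

Let $s^*=O(N^{-20})$ be the $s$-coordinate of $\theta^*$, and let $[\zeta^j]$ denote the $j$th Taylor coefficient in $\zeta$. Define a continuous map on $\mathcal K$ by
$$\bar a=a-H(s^*,0),\qquad\bar b=b-H_s(s^*,0),\qquad\bar\kappa_j=\kappa_j-[\zeta^j]\,(2-Y)\Psi',$$
$$\bar\sigma(v)=\gamma^{-1}\big\{X(S(\gamma v/\Lambda^2))-X(S(0))\big\}.$$

We check that this map preserves $\mathcal K$. Lemma 3.3 gives $\bar a=-1+O(N^{-20})$ and $\bar b=1+O(N^{-20})$. On $|\zeta|\le1/3$ we have $\operatorname{Re}Y\le1/2$ and $|2-Y|\le3$, so the middle term of (3.8) is $O(e^{-2N})$ there. Cauchy's coefficient bounds give
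$$\sum_{j<N}|\bar\kappa_j|\le C\,3^Ne^{-2N}+CN^{-6}\le\tfrac12 .$$
Finally, $S$ is bounded on $|Y|\le1/2$. Hence $|S'|\le C$ on $|Y|\le1/4$, and $\operatorname{Lip}(\bar\sigma)\le C/(z_0\Lambda^2)\le\Lambda^{-2}$.

Schauder's theorem provides a fixed point. There $H(s^*,0)=H_s(s^*,0)=0$. This proves assertion 1, and shows that $S(0)=s^*$ and $\Psi(0)=0$. The equations $\bar\kappa=\kappa$ make $\Psi'$ vanish to order $N$ at zero. Since $\Psi$ is bounded on $|Y|\le1/2$, the Schwarz lemma gives
$$|\Psi(Y)|\le C|2Y|^{N+1}\qquad(|Y|\le1/2).\tag{3.9}$$

The equation $\bar\sigma=\sigma$ says that $\theta(v)$ has coordinates $Y=\gamma v/\Lambda^2$ and $s=S(Y)$. Here $2Y\le R^{-2}$, so (3.9) proves assertion 2.

For real $|Y|\le1/N$ and $|s|\le\log N$, we have $H_s=-(1-Y)^2e^{-s}+1+O(1/A)$. This is negative for $s\le-1/2$ and positive for $s\ge1/2$, and its only zero in between is $S(Y)$. Thus $H(s,Y)\ge\Psi(Y)$, and
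$$\widetilde F\ge-C\tau N^2(2/N)^{N-1}\theta_2^2/\Lambda^2 .$$
This implies assertion 3. □

## 4 From the Ridge to a Likelihood Gap

This section extends Proposition 3.4 to a bound on the full field and then proves Theorem 1.2. From now on $G^*$ has the parameters of that proposition. Its three atoms are $\pm h_t\nu$ and $\theta^*$.

### 4.1 The field away from the ridge

**Lemma 4.1.** *There is a function $E$ with $\|E\|_{C^2}\le e^{-R^2/3}$ such that $F+tE$ vanishes at the three atoms of $G^*$, has modulus at most $tR^{-N}$ on the arc, and satisfies*
$$F+tE\ge-tN^{-2N/3}\theta_2^2\,\mathbf 1_{\{|\theta_1-R|\le z_0\}}\qquad\text{on }B_{NR}.$$

*Proof.* Let $|\theta|\le2NR$. By (3.6), the region $|x-\theta|\ge2R$ contributes at most $te^{-R^2}$ to each convolution below and to its first two derivatives. The remaining region lies in $\mathcal R$. In particular, $\widetilde F-F$ is $O(te^{-R^2})$ in $C^2$ where $|\theta_1-R|\le R$.

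The field $F_0=\phi_\gamma*f_0$ of the pair is nonnegative and vanishes at $\pm h_t\nu$. We have $F-F_0=\phi_\gamma*\{\Pi(f_1-f_0)\}$, and $\Pi\le Ce^{R(x_1-R_+)}$ by (3.7). For $\theta_1\le R/10$, this difference and its first two derivatives are therefore at most
$$tR^Ce^{3N}e^{R(\theta_1-R_+)+\gamma R^2/2}+te^{-R^2}\le te^{-0.39R^2}.$$

Choose cutoffs $\eta_0$ and $\eta_1$ of bounded $C^2$ norm, equal to one on $B_{NR}\cap\{\theta_1\le R/20\}$ and $B_{NR}\cap\{|\theta_1-R|\le z_0\}$ respectively, and supported within distance one of these sets. Put
$$tE=\eta_0(F_0-F)+\eta_1(\widetilde F-F).$$
Then $F+tE$ equals $F_0$ on the first set and $\widetilde F$ on the second. The second set contains $B_{NR}\cap\{|s|\le\log N\}$, and $|Y|\le1/N$ on $B_{NR}$. By Proposition 3.4, it remains to show that $F\ge c\tau$ at the points of $B_{NR}$ with $\theta_1\ge R/20$ and $|s|\ge\log N$.

For $|x-\theta|\le2R$, (3.7) gives $f_0\ge\tau\ell^2-Ct$ and $f_1\ge\beta(b\chi-2)$. Replacing $\Pi$ by $\mathbf 1_{\{x_1>R_+\}}$ in the integral of $\Pi\beta(b\chi-2)$ costs $O(\beta\omega/R)=o(\tau)$. Replacing $\gamma$ by one also costs $o(\tau)$. By (3.2),
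$$\frac{F(\theta)}\tau\ge\int_{|x-\theta|\le1}(1-\Pi)\,\ell^2\,\phi_\gamma(x-\theta)\,dx+e^s\{b\,m(s)-2\}-o(1).$$
If $s\ge\log N$, the second term is at least one by Lemma 3.1. If $s\le-\log N$, it is at least $-Cz_0^2/N$. In that case $\theta_1\le R$, so $\Pi\le1/2$ and $\ell\ge1/25$ on the unit disc about $\theta$, and the first term is at least $c$. □

### 4.2 Exclusion of sparse fits

Take $N=70AM$, so that $N^{-N/2}=R^{-35M}$. Define $G^{(M)}$ to be the measure (3.1) divided by $1+\alpha$.

**Proposition 4.2.** *Let $M$ be large, $d\ge2$ and $0<t\le R^{-100}$. For the population $G^{(M)}$ there is a probability measure $G^\dagger$ on $B_{2R}$ such that*
$$\mathcal D(G)\ge\mathcal D(G^\dagger)+t^2e^{-R^2}$$
*for every probability measure $G$ with at most $M$ atoms.*

*Proof.* By Proposition 2.1 we may take $d=2$. Let $G^\dagger$ be $G^*$ normalized to mass one. By homogeneity of $\mathcal D$, it suffices to work with (3.1) and prove
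$$\mathcal D(G)\ge\mathcal D(G^*)+2t^2e^{-R^2}$$
for measures $G$ of mass $1+\alpha$ with at most $M$ atoms. Let $y_1,\dots,y_M$ list the second coordinates of these atoms, with repetition if needed.

*The correction.* Apply Lemma 2.3 to $E$ and the three atoms of $G^*$. Let $T_1\ge E$ be the resulting polynomial, and let $Q$ be the product of the squared distances to these atoms. With $\Gamma(\theta_1)=\exp\{-(\theta_1-R_+)^2/(2\gamma+2R^{-2})\}$, put
$$T_2=R^{21}Q(\theta)\Big(\frac{|\theta|}{NR}\Big)^{2R^2},\qquad T_3=R^{-35M}\ell^2\theta_2^2\,\Gamma,$$
$$T_4=-R^{-20M}\ell^2\theta_2^2\,\Gamma\prod_{i=1}^M\frac{(\theta_2-y_i)^2}{1+y_i^2},\qquad T=T_1+T_2+T_3+T_4 .$$

We have $F+t(T_1+T_2+T_3)\ge0$ everywhere. On $B_{NR}$ this follows from Lemma 4.1, because $\ell^2\Gamma\ge R^{-3}\ge N^{-N/6}$ where $|\theta_1-R|\le z_0$. Outside $B_{NR}$ it follows from (3.6) and $T_2\ge2R^{21}$. Since $T_4$ vanishes on the support of $G$, we get $F+tT\ge0$ there.

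*The linear term.* The function $F+tT$ vanishes at the three atoms of $G^*$, since $\ell=0$ at $\pm h_t\nu$ and $\theta_2=0$ at $\theta^*$. The arc has $G^*$-mass at most $\alpha tR^3$. On it,
$$F+t(T_1+T_2+T_3)\le2tR^{-35M},\qquad T_4\le0 .$$

Remove from $[1,2]$ those $v$ with $|\gamma v/\Lambda-y_i|\le1/(4M\Lambda)$ for some $i$. A set of measure at least $1/2$ remains. At the corresponding points $\theta(v)$, the factor $\theta_2^2$ and each factor of the product in $T_4$ are at least $R^{-3}$, while $\ell^2\ge1/2$ and $\Gamma\ge1/R$. The density of $G^*$ in $v$ is at least $c\alpha tR^2$ there. Hence $\int T_4\,dG^*\le-\alpha tR^{-24M}$, and
$$\int(F+tT)\,dG^*\le-\tfrac12\alpha t^2R^{-24M}.\tag{4.1}$$

*The quadratic term.* Write $T_j=\phi_\gamma*u_j$ and $u=\sum_ju_j$. Formula (2.1) and Minkowski's inequality give
$$|u_1|\le R^Ce^{-R^2/3}(1+|x|)^6,\qquad|u_2|\le R^C\Big\{\frac{C(R+|x|)}{NR}\Big\}^{2R^2+6}\le e^{|x|^2/2500-2R^2}.$$
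The last step uses $y^2\le e^{y^2}$ with $y=(R+|x|)/(100R)$. Since $\alpha=e^{-R^2/2-o(R^2)}$, we obtain $\int(u_1^2+u_2^2)\,q\le\alpha e^{-R^2/7}$.

Next, $\Gamma$ is the convolution of $\phi_\gamma$ with $(1+\gamma R^2)^{1/2}e^{-R^2(x_1-R_+)^2/2}$. The function $\ell^2\Gamma$ is a combination of $\Gamma,\Gamma',\Gamma''$ whose coefficients are polynomials in $\theta_2$ bounded by $C(1+|\theta_2|^2)$. Also $|\theta_2-y|^2\le(1+y^2)(1+|\theta_2|^2)$ for complex $\theta_2$. Applying (2.1) in the second variable gives
$$|u_3|,\ |u_4|\le R^{3-20M}e^{-R^2(x_1-R_+)^2/4}\{C(M+x_2^2)\}^{M+2}.$$

From $q_0\le\phi\, e^{h|x|}$ and $\phi=\alpha q_1e^{-R(x_1-R_+)}$, we have $q\le C\alpha e^{R|x_1-R_+|-x_2^2/3}$. Therefore
$$\int u^2q\le C\alpha e^{-R^2/7}+\alpha R^{6-40M}(CM)^{2M+4}\le\alpha R^{-38M}.\tag{4.2}$$

*Conclusion.* The sum $|u_1|+|u_3|+|u_4|$ is at most one for $|x|\le R^2$, and at most $e^{|x|^2/4000}\le e^{|x|^2/2000-2R^2}$ for $|x|\ge R^2$. So (2.3) holds. On $B_{3\rho}$ we have $|x|/R\le30+\frac12\log(1/t)$, so (3.6) gives the hypotheses on $f$ in Lemma 2.4. That lemma, (4.1) and (4.2) yield
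$$\mathcal D(G)-\mathcal D(G^*)\ge\tfrac14\alpha t^2R^{-24M}-t^2e^{-2R^2}\ge2t^2e^{-R^2}.\qquad□$$

*Proof of Theorem 1.2.* For large $M$ we have $R=(70AM)^A\le M^{2A}$. Put $C_0=200A+1$. If $0<\varepsilon\le M^{-C_0}$, then $\varepsilon\le t\le2\varepsilon\le R^{-100}$, and $R^2\le M^{C_0}$. Apply Proposition 4.2. □

## 5 From the Population to NPMLE Atoms

This section proves Theorem 1.1. The gap of Proposition 4.2 survives sampling unless $t$ is below $n^{-1/2+o(1)}$, and in that range sampling noise forces many atoms. Constants may now depend on the fixed dimension $d\ge2$.

Let $\mathbb P_n$ be the empirical measure, and put
$$\mathcal B=B_{4\sqrt{\log n}},\qquad\varpi=\frac{(\log n)^{d+2}}n,\qquad t_n=n^{-1/2}\exp\{(\log n)^{3/5}\}.$$
We assume that $G_0$ is a probability measure with three atoms in $B_R$, at mutual distances at least $R^{-10}$, where $2\le R\le(\log n)^{1/100}$. It may depend on $n$.

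Each observation lies outside $\mathcal B$ with probability $O(n^{-4})$, and we work on the event that none does. Every NPMLE is then supported in $\mathcal B$, since projecting outside mass onto $\mathcal B$ increases every fitted value.

### 5.1 Excess divergence

**Lemma 5.1.** *With probability tending to one, for every $t\in[0,1]$ and every NPMLE $\widehat G$,*
$$\mathcal D(\widehat G)\le C(t^2+\varpi),\qquad\mathcal D(\widehat G)\le\inf_G\mathcal D(G)+C(t\sqrt\varpi+\varpi),$$
*where the infimum is over probability measures on $\mathcal B$.*

*Proof.* Consider the functions $y=\log(q/r_G)$, for $t\in[0,1]$ and probability measures $G$ on $\mathcal B$. They satisfy $|y(x)|\le C(\log n+|x|^2)$, so $\mathbb E\,y\mathbf 1_{\mathcal B}=\mathcal D(G)+O(n^{-3})$. On $\mathcal B$ we have $y^2\le C(\log n)(e^{-y}-1+y)$, and hence $\mathbb E\,y^2\mathbf 1_{\mathcal B}\le C(\log n)\,\mathcal D(G)$.

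These functions have a uniform $n^{-2}$-net on $\mathcal B$ of logarithmic size $O((\log n)^{d+1})$. This is the moment-matching argument of [GvdV01]. Expand $e^{x\cdot\theta/\gamma}$ to degree $C\log n$. By Carathéodory's theorem, the corresponding moments of $e^{-|\theta|^2/(2\gamma)}G(d\theta)$ can be matched using $O((\log n)^d)$ atoms. Then round the atoms, the weights and $t$ to precision $n^{-C}$.

Bernstein's inequality and a union bound now give, uniformly and with probability tending to one,
$$|\mathbb P_n\log(q/r_G)-\mathcal D(G)|\le C\big\{\sqrt{\mathcal D(G)\varpi}+\varpi\big\}.$$
By convexity, $\mathcal D(G_0)\le\mathrm{KL}(\phi\,\|\,\phi_\gamma)\le dt^2/4$. Comparing the likelihoods of $\widehat G$ and $G_0$ proves the first bound. Comparing with any $G$ such that $\mathcal D(G)\le\mathcal D(\widehat G)$ proves the second. □

### 5.2 Very small inflations

**Proposition 5.2.** *With probability tending to one, every NPMLE at every $t\in[0,t_n]$ has more than $(\log n)^{1/20}$ support points.*

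*Proof.* Write $a\preceq b$ for $a\le b\exp\{C(\log n)^{3/5}\}$. We have $q(x)=\phi(x)e^{O(R|x|+R^2)}$, so $q\preceq\phi\preceq q$ on $\mathcal B$. Work on the event of Lemma 5.1. Suppose that for some $t\le t_n$ an NPMLE $\widehat G$ has at most $(\log n)^{1/20}$ atoms $v_i$. Its density $r$ satisfies
$$\int(\sqrt r-\sqrt q)^2\le\mathcal D(\widehat G)\preceq1/n .\tag{5.1}$$

*A pointwise bound on the fit.* For a polynomial $P$ of degree at most six with bounded coefficients, (2.1), (5.1) and Cauchy–Schwarz give $|\int P\,d(\widehat G-G_0)|\preceq n^{-1/2}$. Applying Lemma 2.3 to $\pm E$ at the atoms of $G_0$, we obtain, for every function $E$,
$$\Big|\int E\,d(\widehat G-G_0)\Big|\preceq n^{-1/2}\|E\|_{C^2}.$$

Take $E(v)=\eta(v)\phi_\gamma(x-v)/q(x)$, where $x\in\mathcal B$ and $0\le\eta\le1$ is now a cutoff equal to one on $B_R$ and supported in $B_{R+1}$. Then $\|E\|_{C^2}\preceq1$ and $\int E\,dG_0=1+O(t\log n)$. With $w_i=\{1-\eta(v_i)\}\widehat G(\{v_i\})$, it follows that
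$$\Big|\frac{r(x)}{q(x)}-1-\sum_iw_i\frac{\phi_\gamma(x-v_i)}{q(x)}\Big|\preceq n^{-1/2}\qquad(x\in\mathcal B).\tag{5.2}$$

Let $|x_0|\le\sqrt{2\log n}$. By (5.1), the integral of $r-q$ over the unit ball about $x_0$ is $\preceq n^{-1/2}e^{-|x_0|^2/4}$. Then (5.2) gives
$$w_i\,e^{-|x_0-v_i|^2/2}\preceq n^{-1/2}e^{-|x_0|^2/4}.$$
There are three cases.

- If $|v_i|^2\le\frac12\log n$, take $x_0=2v_i$ to get $w_i\preceq n^{-1/2}e^{-|v_i|^2/2}$.
- If $\frac12\log n<|v_i|^2\le2\log n$, take $x_0=\sqrt{2\log n}\,v_i/|v_i|$ to get $w_i\preceq n^{-3/4}$.
- If $|v_i|^2>2\log n$, apply (5.1) directly on the unit ball about $v_i$ to get $w_i\preceq1/n$.

Substituting in (5.2),
$$\frac{r(x)}{q(x)}-1\preceq n^{-1/2}\Big\{1+\max_ie^{x\cdot v_i-|v_i|^2}+n^{-1/4}e^{|x|^2/2}\Big\}\qquad(x\in\mathcal B).\tag{5.3}$$

*Test locations.* Place $J=\lfloor(\log n)^{1/10}\rfloor$ equally spaced points $u_j$ on a centered circle of radius $\varrho=\sqrt{\log n}/20$. For large $n$, the balls of radius $D=(\log n)^{1/3}$ about them are disjoint. Put $\psi_j=\phi(\cdot-u_j)/q$, so that $\mathbb E\psi_j=1$. Up to factors $e^{O(R\sqrt{\log n})}$,
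$$\mathbb E\psi_j\psi_k=e^{u_j\cdot u_k},\qquad\mathbb E\psi_j^3=e^{3\varrho^2}.$$

Let $W_j=\sqrt n(\mathbb P_n\psi_j-1)/\sqrt{\operatorname{Var}\psi_j}$. By Lyapunov's theorem, $(W_j,W_k)$ converges to a standard Gaussian pair, uniformly over $j\ne k$. Since $\overline\Phi(1)>0.15$, Chebyshev's inequality shows that $W_j>1$ for at least $J/10$ indices, with probability tending to one.

Suppose no atom lies within distance $D$ of $u_j$. Then, for every $i$,
$$x\cdot v_i-|v_i|^2=\frac{|x|^2}4-\Big|v_i-\frac x2\Big|^2\le\frac{|x|^2}4+\Big|\frac x2-u_j\Big|^2-\frac{D^2}2 .$$
Optimality of $\widehat G$ gives $\mathbb P_n\{\phi_\gamma(\cdot-u_j)/r\}\le1$. Combine this with $\phi\le\gamma^{d/2}\phi_\gamma$, with $q/r\ge2-r/q$, and with (5.3). The result is $\sqrt n(\mathbb P_n\psi_j-1)\preceq\mathbb P_n\Upsilon_j$, where
$$\Upsilon_j(x)=1+\psi_j(x)\mathbf 1_{\mathcal B}(x)\Big\{1+e^{|x|^2/4+|x/2-u_j|^2-D^2/2}+n^{-1/4}e^{|x|^2/2}\Big\}.$$

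The function $\Upsilon_j$ depends on neither $t$ nor $\widehat G$. Direct integration gives
$$\mathbb E\Upsilon_j\preceq1+e^{\varrho^2/2-D^2/2}+n^{-1/4+1/5}\preceq e^{\varrho^2/2-D^2/2}.$$
Since $D^2\gg(\log n)^{3/5}$, Markov's inequality gives $\mathbb P_n\Upsilon_j\le e^{\varrho^2/2-D^2/3}$ for all $j$, with probability tending to one. On that event, $W_j\le1$ whenever the $j$th ball contains no atom. So $\widehat G$ has at least $J/10>(\log n)^{1/20}$ atoms, a contradiction. □

### 5.3 Proof of the main theorem

*Proof of Theorem 1.1.* For $M=M_n\le(\log n)^{1/C_0}$ we have $M\le R\le M^{2A}\le(\log n)^{1/100}$. So $G^{(M)}$ satisfies the assumptions of this section, and Proposition 5.2 covers $0\le t\le t_n$.

Every remaining $\varepsilon\le M^{-C_0}$ has $t_n<t\le R^{-100}$. Since $t_n/\sqrt\varpi\gg e^{R^2}$,
$$C(t\sqrt\varpi+\varpi)<t^2e^{-R^2}$$
for all such $t$ once $n$ is large. The measure $G^\dagger$ of Proposition 4.2 is supported in $\mathcal B$. On the event of Lemma 5.1, every NPMLE therefore satisfies $\mathcal D(\widehat G)<\mathcal D(G^\dagger)+t^2e^{-R^2}$. By Proposition 4.2 it has more than $M$ support points. □

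## References

[AEH17] C. Améndola, A. Engström, and C. Haase. Maximum number of modes of Gaussian mixtures. arXiv:1702.05066, 2017.

[Ano26a] Support divergence of mixture NPMLEs under finite mixtures, 2026. In preparation, as cited in [Rad26].

[CCB20] D. Cai, T. Campbell, and T. Broderick. Finite mixture models do not reliably learn the number of components. arXiv:2007.04470, 2020.

[CW03] M. Á. Carreira-Perpiñán and C. K. I. Williams. An isotropic Gaussian mixture can have more modes than components. Report EDI-INF-RR-0185, University of Edinburgh, 2003.

[DLMF] *NIST Digital Library of Mathematical Functions.*

[GvdV01] S. Ghosal and A. W. van der Vaart. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 29(5):1233–1263, 2001.

[HSW26] Y. Han, Y. Shen, and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

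[Kar68] S. Karlin. *Total Positivity*, Vol. I. Stanford University Press, 1968.

[Lin83] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Ann. Statist.*, 11(1):86–94, 1983.

[Lin89] B. G. Lindsay. Moment matrices: applications in mixtures. *Ann. Statist.*, 17(2):722–740, 1989.

[PS25] Y. Polyanskiy and M. Sellke. Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193, 2025.

[PW20] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[Rad26] Radial phase transitions for Gaussian mixture NPMLEs in fixed and growing dimensions. Manuscript, 2026.

[Ros94] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Inform. Theory*, 40(6):1939–1952, 1994.

[SBB26] V. Serov, A. Balanov, and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

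[Sze75] G. Szegő. *Orthogonal Polynomials*, 4th edition. American Mathematical Society, 1975.

[Wee66] W. T. Weeks. Numerical inversion of Laplace transforms using Laguerre functions. *J. ACM*, 13(3):419–429, 1966.
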